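# A Short Proof of the Convergence Rate for Strategic Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a policymaker and an agent learn from the same dataset, sampling error affects both the policymaker's payoffs and his forecast of the agent's behavior. Camara (2021) proposes an estimator for this setting, and his main theorem bounds its rate of convergence. I give a short proof of that theorem, with the same estimator, the same parameter range and the same rate. The proof rests on one deterministic inequality: the policymaker's worst-case payoff is Lipschitz in the state distribution. It uses no concentration inequality, and it dispenses with one of the original assumptions.

**Contents**

1. Introduction
2. Model
3. Behavioral Assumptions
4. Strategic Regularization
5. Illustrative Example
6. Related Literature
7. Conclusion

A. Omitted Proofs

## 1 Introduction

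An agent who learns from a finite sample will make mistakes, and a prudent policymaker will plan for them. Camara (2021) formalizes this as *strategic regularization*: each policy is scored against the worst response whose regret falls within a given bound. His main result (his theorem 2) says that an estimator built on this idea approaches the common knowledge payoff at the rate $n^{-\min(\gamma(1-\alpha),\beta)}$. Here $\alpha$ and $\beta$ are tuning parameters, and $n^{-\gamma}$ is the rate available to a policymaker who knows the distribution.

The obstacle is that the sample determines which responses the estimator guards against. The original proof tracks this random set. It first bounds the error in empirical regret with high probability (his lemma 1). On that event, it shows that the random set contains one population set and is contained in another. Each inclusion is then converted into a payoff bound, with allowances for generalization error, added noise and the failure of the event (his lemmas 6 and 7). The second inclusion also requires Khintchine's inequality and a non-indifference assumption (his lemma 8 and assumption 5).

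In this paper, I show that the random set does not have to be tracked.

**Approach.** If a mixed response slightly exceeds the regret bound, it can be repaired by moving a little probability to a best response. As a result, an error of size $d$ in expected utilities changes the worst-case payoff by $O(d/B)$, where $B$ is the regret bound. This holds for every sample. For the estimator in question, $d/B$ is of order $n^{-\alpha/2}\log n$ on average, which is smaller than the noise that the estimator adds on purpose. So the estimator nearly maximizes a deterministic function, and it remains only to evaluate the maximum of that function.

**Results.** Theorem 1 is Camara's rate of convergence, without the non-indifference assumption. Beyond elementary probability, its proof cites only the textbook symmetrization inequality.

I also revisit his companion theorem on sample privacy, which the proof of the rate does not use. The constant printed in that theorem is too small to work at every sample size. Proposition 1 shows that a larger constant works at every sample size, and that the printed constant works in large samples.

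**Related Literature.** The repair argument is not new. It is the idea behind the robustness lemma of Camara, Hartline, and Johnsen (2020), which Camara (2021) applies to neighboring samples in his analysis of privacy. My observation is that the same argument, applied to the empirical and true distributions, replaces the high-probability analysis behind the rate. Section 6 gives further credits.

**Organization.** Sections 2 and 3 recall the model. Section 4 defines the estimator and states the results, with the entire proof of the main theorem in subsection 4.2. Section 5 presents an example concerning the privacy constant. Section 6 reviews related work, and section 7 concludes. Appendix A proves proposition 1.

## 2 Model

The model is that of Camara (2021). A policymaker (he) commits to a policy $p\in\mathcal P$, and an agent (she) then selects a response $r\in\mathcal R$ or a mixed response $\pi^r$. Their utilities $u^P(p,r,s)$ and $u^A(p,r,s)$ depend on a state $s\sim\pi^s$. Both see an i.i.d. sample $S=(S_1,\dots,S_n)$ from $\pi^s$, with empirical distribution $\hat\pi^s$. As in the original paper, best responses are taken to exist, and the quantities below are taken to be measurable.

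**Assumption 1.** *There are $n_{\mathcal P}<\infty$ policies, and both utility functions are bounded.*

For $j\in\{P,A\}$, write $\Delta^j(p)=\sup_{r,s}u^j(p,r,s)-\inf_{r,s}u^j(p,r,s)$. Fix a constant $\Delta>0$ that is at least as large as every $\Delta^j(p)$.

The *common knowledge benchmark* is the payoff that the policymaker can guarantee against an agent who best responds to the true distribution:

$$
\mathrm{CK}(\pi^s)=\max_p\ \inf\Big\{\mathrm E_{\pi^s}\big[u^P(p,r,s)\big] : r\in\arg\max_{r'}\mathrm E_{\pi^s}\big[u^A(p,r',s)\big]\Big\}.
$$

## 3 Behavioral Assumptions

An agent who is still learning is only assumed to have low *regret*. The regret of a mixed response $\pi^r$ is

$$
\mathrm{Reg}(p,\pi^r,\pi^s)=\max_{r'}\mathrm E_{\pi^s}\big[u^A(p,r',s)\big]-\mathrm E_{\pi^s,\pi^r}\big[u^A(p,r,s)\big].
$$

Given a regret bound $B\ge0$, the policymaker's worst-case payoff is

$$
\mathrm{WC}(p,B,\pi^s)=\inf\Big\{\mathrm E_{\pi^s,\pi^r}\big[u^P(p,r,s)\big]:\mathrm{Reg}(p,\pi^r,\pi^s)\le B\Big\}.
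$$

This is nonincreasing in $B$. It never exceeds $\mathrm{CK}(\pi^s)$, because every best response is feasible. The model specifies $B$ using the next two concepts.

### 3.1 Rademacher Complexity

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the sample. The Rademacher complexity of a class $\mathcal F$ of functions of the state is

$$
\mathcal{RC}_n(\mathcal F)=\mathrm E\Big[\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(S_i)\Big]\ge0 .
$$

The agent's complexity $\mathcal{RC}^A_n(p,\pi^s)$ is that of the class $\{u^A(p,r,\cdot)\}_{r}$. The policymaker's complexity $\mathcal{RC}^P_n(\pi^s)$ is that of the class $\{u^P(p,r,\cdot)\}_{p,r}$. Let $\overline{\mathcal{RC}}{}^A_n(p)$ be any upper bound on $\mathcal{RC}^A_n(p,\pi^s)$ that holds for all distributions.

**Assumption 2.** *Both $\overline{\mathcal{RC}}{}^A_n(p)$ and $\mathcal{RC}^P_n(\pi^s)$ are $O(n^{-1/2}\log n)$, uniformly in $p$ and $\pi^s$.*

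### 3.2 Sample Privacy

A randomized, sample-dependent policy $P_n$ is *$(\epsilon,\delta)$-sample private* if there is a set $U$ of samples, with $\Pr[U]>1-\delta$, such that

$$
\Pr[P_n=p\mid S]\le e^\epsilon\Pr[P_n=p,\ U]\qquad\text{for all }p\in\mathcal P\text{ and }S\in U.\tag{1}
$$

When such a strategy selects $p$, the model bounds the agent's regret by $4e^\epsilon\mathcal{RC}^A_n(p,\pi^s)+\delta\Delta^A(p)$. The policymaker's guarantee is therefore

$$
\mathrm{WC}_n(p,\epsilon,\delta,\pi^s)=\mathrm{WC}\big(p,\ 4e^\epsilon\mathcal{RC}^A_n(p,\pi^s)+\delta\Delta^A(p),\ \pi^s\big).\tag{2}
$$

## 4 Strategic Regularization

A policymaker who knows $\pi^s$ has no use for the sample. He obtains the *strategically-regularized benchmark*

$$
\mathrm{SR}_n(\pi^s)=\max_p\mathrm{WC}\big(p,\,4\mathcal{RC}^A_n(p,\pi^s),\,\pi^s\big).
$$

**Assumption 3.** *For some $\gamma>0$, $\mathrm{SR}_n(\pi^s)=\mathrm{CK}(\pi^s)-O(n^{-\gamma})$.*

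Assumptions 1, 2 and 3 are Camara's assumptions 1, 3 and 4.

### 4.1 Estimation

Fix $\alpha\in(0,1)$, $\beta\in(0,\alpha/2)$ and $\epsilon>0$. Write $h_n=n^{-(1-\alpha)/2}$. For a constant $K>0$, define

$$
\delta_n=n_{\mathcal P}\exp\Big(-\frac{\epsilon^2}{2K^2}\,n^{\alpha-2\beta}\Big),
$$

$$
B_n(p)=(4e^\epsilon+4)\,\overline{\mathcal{RC}}{}^A_n(p)+\delta_n\Delta^A(p)+8\sqrt{\frac{2\ln4}{n}}+8\sqrt2\,h_n .
$$

Let $\nu_n(p)\sim\mathrm{Gumbel}(0,n^{-\beta})$ be independent across policies and independent of the sample. Camara's estimator is

$$
\hat P_n\in\arg\max_p\big\{\hat W_n(p)+\nu_n(p)\big\},\qquad\text{where}\quad\hat W_n(p)=\mathrm{WC}(p,B_n(p),\hat\pi^s).
$$

He uses the particular constant

$$
K=\max_p\max\Big\{\frac{2\Delta^P(p)^2}{8\sqrt2},\ \Delta^P(p)\Big\},\tag{3}
$$

but the rate of convergence holds for any $K>0$.

### 4.2 Rate of Convergence

**Theorem 1** (Camara 2021, theorem 2)**.** *Let assumptions 1–3 hold. For all $\alpha\in(0,1)$, $\beta\in(0,\alpha/2)$ and $\epsilon>0$,*

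$$
\mathrm E\big[\mathrm{WC}_n(\hat P_n,\epsilon,\delta_n,\pi^s)\big]=\mathrm{CK}(\pi^s)-O\big(n^{-\min(\gamma(1-\alpha),\,\beta)}\big).
$$

**Corollary 1.** *For any $\rho<\gamma/(1+2\gamma)$, the parameters can be tuned so that the error is $O(n^{-\rho})$.*

*Proof.* With $\beta=\gamma/(1+2\gamma)$, the exponent tends to $\beta$ as $\alpha\downarrow2\beta$. □

To prove the theorem, I measure the distance between two state distributions by how far they disagree about expected utilities:

$$
d(\pi,\tilde\pi)=\max_{j\in\{P,A\}}\ \sup_{p,r}\ \big|\mathrm E_{\pi}[u^j(p,r,s)]-\mathrm E_{\tilde\pi}[u^j(p,r,s)]\big| .
$$

The first lemma carries the argument.

**Lemma 1.** *For any policy $p$, bound $B>0$ and distributions $\pi,\tilde\pi$,*

$$
\big|\mathrm{WC}(p,B,\pi)-\mathrm{WC}(p,B,\tilde\pi)\big|\le\Big(1+\frac{2\Delta}{B}\Big)\,d(\pi,\tilde\pi).
$$

*Proof.* Write $d=d(\pi,\tilde\pi)$. Take any mixed response with regret at most $B$ under $\pi$. Its regret under $\tilde\pi$ is at most $B+2d$. Modify it by playing a best response to $\tilde\pi$ instead, with probability $\lambda=2d/(B+2d)$. The modified response has regret at most $(1-\lambda)(B+2d)=B$ under $\tilde\pi$.

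Changing the distribution raises the policymaker's payoff by at most $d$. Changing the response raises it by at most $\lambda\Delta\le2d\Delta/B$. Taking the infimum over the original response gives $\mathrm{WC}(p,B,\tilde\pi)\le\mathrm{WC}(p,B,\pi)+(1+2\Delta/B)d$. Now exchange $\pi$ and $\tilde\pi$. □

Because this bound is linear in $d$, I only need the mean of the sampling error. I use the symmetrization inequality (Shalev-Shwartz and Ben-David 2014, lemma 26.2). For a uniformly bounded class $\mathcal F$, let $X_f=\mathrm E_{\hat\pi^s}[f]-\mathrm E_{\pi^s}[f]$. The inequality, applied to $\mathcal F$ and $-\mathcal F$, says that $\mathrm E[\sup_fX_f]$ and $\mathrm E[-\inf_fX_f]$ are each at most $2\mathcal{RC}_n(\mathcal F)$.

**Lemma 2.** *Under assumptions 1 and 2, $\mathrm E[d(\hat\pi^s,\pi^s)]=O(n^{-1/2}\log n)$.*

*Proof.* Let $\mathcal F$ be one of the $n_{\mathcal P}+1$ classes in subsection 3.1, and fix $f_0\in\mathcal F$. Then

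$$
\mathrm E\Big[\sup_f|X_f|\Big]\le\mathrm E\Big[|X_{f_0}|+\sup_fX_f-\inf_fX_f\Big]\le\frac{\Delta}{\sqrt n}+4\mathcal{RC}_n(\mathcal F),
$$

since $X_{f_0}$ has mean zero and variance at most $\Delta^2/n$. Sum over the classes. □

The last lemma restates assumption 3 in terms of the regret bound, rather than the sample size.

**Lemma 3.** *Under assumptions 1 and 3, $\max_p\mathrm{WC}(p,B,\pi^s)\ge\mathrm{CK}(\pi^s)-O(B^{2\gamma})$ as $B\downarrow0$.*

*Proof.* Call $p$ *trivial* if every response has zero regret under $\pi^s$. In that case, $\mathrm{WC}(p,B,\pi^s)$ does not depend on $B$. For any other $p$, choose responses $r,r'$ such that $Y(s)=u^A(p,r,s)-u^A(p,r',s)$ has $v_p:=\mathrm E[Y^2]>0$.

Let $T=\sum_{i=1}^m\sigma_iY(S_i)$. Since $|Y|\le\Delta$,

$$
\mathrm E[T^2]=mv_p,\qquad\mathrm E[T^4]=m\,\mathrm E[Y^4]+3m(m-1)v_p^2\le3m^2\Delta^2v_p .
$$

Restrict the supremum in $\mathcal{RC}^A_m$ to $\{r,r'\}$ and use $\max(x,y)=\frac12(x+y)+\frac12|x-y|$. The first term has mean zero. Together with Hölder's inequality, this gives

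$$
4\mathcal{RC}^A_m(p,\pi^s)\ \ge\ \frac2m\,\mathrm E|T|\ \ge\ \frac2m\cdot\frac{\mathrm E[T^2]^{3/2}}{\mathrm E[T^4]^{1/2}}\ \ge\ \frac{v_p}{\Delta\sqrt m}.
$$

Pick $c>0$ with $c\le v_p/\Delta$ for all nontrivial $p$. Given $0<B\le c$, let $m=\lfloor c^2/B^2\rfloor$. Then $B\le4\mathcal{RC}^A_m(p,\pi^s)$ for all nontrivial $p$, so

$$
\max_p\mathrm{WC}(p,B,\pi^s)\ge\mathrm{SR}_m(\pi^s)=\mathrm{CK}(\pi^s)-O(m^{-\gamma}).
$$

The claim follows because $m\ge c^2/(2B^2)$. □

*Proof of theorem 1.* Assumption 2 and $\alpha>2\beta$ imply that $B_n(p)=\Theta(h_n)$. Let $W_n(p)=\mathrm{WC}(p,B_n(p),\pi^s)$, which is not random, and let

$$
Z_n=\max_p\big|\hat W_n(p)+\nu_n(p)-W_n(p)\big| .
$$

By lemmas 1 and 2,

$$
\mathrm E[Z_n]\le O(h_n^{-1})\,\mathrm E[d(\hat\pi^s,\pi^s)]+\sum_p\mathrm E|\nu_n(p)|=O(n^{-\alpha/2}\log n)+O(n^{-\beta})=O(n^{-\beta}).
$$

For every realization of the sample and the noise,

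$$
\begin{aligned}
\mathrm{CK}(\pi^s)\ \ge\ \mathrm{WC}_n(\hat P_n,\epsilon,\delta_n,\pi^s)&\ \ge\ W_n(\hat P_n)\\
&\ \ge\ \max_pW_n(p)-2Z_n\\
&\ \ge\ \mathrm{CK}(\pi^s)-O(h_n^{2\gamma})-2Z_n .
\end{aligned}
$$

The first line holds because $B_n(p)$ exceeds the regret bound in (2). The second holds because $\hat P_n$ maximizes a function that is within $Z_n$ of $W_n$. The third is lemma 3 with $B=\max_pB_n(p)$. Since $h_n^{2\gamma}=n^{-\gamma(1-\alpha)}$, taking expectations completes the proof. □

The original theorem also assumes that, for every policy and distribution, some pair of responses has $\mathrm E[Y^2]\ge C^2$, for a fixed $C>0$. That excludes any policy under which the agent's choice is irrelevant, such as withholding the vaccine in Camara's first application. The proof above allows such policies. If the extra assumption does hold, one can take $c=C^2/\Delta$ in lemma 3. The constant in theorem 1 then depends on $\pi^s$ only through the constant in assumption 3, so no uniformity is lost.

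### 4.3 Sample Privacy

Theorem 1 evaluates the estimator at the privacy parameters $(\epsilon,\delta_n)$. Camara's theorem 1 justifies this choice by asserting $(\epsilon,\delta_n)$-sample privacy for every $n$, with the constant (3). Section 5 shows that the assertion needs a qualification. Either of the following will do, and both are compatible with the rate just proved.

**Proposition 1.** *Let assumption 1 hold.*

1. *There is a constant $K_0$, depending only on $\Delta$ and $\epsilon$, such that if $K\ge K_0$ then $\hat P_n$ is $(\epsilon,\delta_n)$-sample private for every $n$ and every $\pi^s$.*
2. *Let assumption 2 hold as well. Fix $\pi^s$ and any $K>0$, such as (3). Then $\hat P_n$ is $(\epsilon,\delta_n)$-sample private for all sufficiently large $n$.*

## 5 Illustrative Example

The constant (3) does not reflect the scale of the agent's utility. I use this to construct, for each large $n$, a game where the estimator with that constant is not $(\epsilon,\delta_n)$-sample private.

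**Model.** Fix $\epsilon<\ln2$. Let $\mathcal P=\mathcal R=\{0,1\}$, and let the state be uniform on $\{-1,1\}$. Set

$$
u^A(p,r,s)=nrs,\qquad u^P(0,r,s)=\tfrac12,\qquad u^P(1,r,s)=r .
$$

Then (3) gives $K=1$. For any distribution on $\{-1,1\}$, the agent's complexity is $\mathrm E[(\sum_i\sigma_iS_i)^+]\le\sqrt n$, so take $\overline{\mathcal{RC}}{}^A_n(p)=\sqrt n$. It follows that $B_n(p)=(\kappa+o(1))\sqrt n$, where $\kappa=4e^\epsilon+4$.

**Strategic Regularization.** The agent's empirical utility from response $r$ is $rT$, where $T=\sum_iS_i$. Policy 0 always scores $1/2$. Consider two kinds of samples.

- If $T\le0$, then $r=0$ is an empirical best response and $\hat W_n(1)=0$. The estimator selects policy 0 with probability $1-o(1)$.
- If $T\ge3\kappa\sqrt n$, then $\hat W_n(1)=1-B_n(1)/T\ge2/3-o(1)$. The estimator selects policy 1 with probability $1-o(1)$.

By the central limit theorem, both events have probability bounded away from zero. Since $\delta_n\to0$, any $U$ with $\Pr[U]>1-\delta_n$ contains a sample of each kind when $n$ is large. Adding the two corresponding instances of (1) gives $2-o(1)\le e^\epsilon\Pr[U]\le e^\epsilon$, which fails for large $n$. The game varies with $n$, so this is consistent with part 2 of proposition 1.

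## 6 Related Literature

This paper draws on three lines of work.

**Data-driven Mechanism Design.** The model, the estimator and the rate are due to Camara (2021). A later version appeared as Camara (2022); my numbering and comparisons refer only to the 2021 manuscript. I retain his idea of comparing the estimator with the benchmark at a smaller sample size, by way of a lower bound on Rademacher complexity. In lemma 3, that comparison involves only the true distribution. The fourth moment bound used there is classical. It goes back to Littlewood (1930); see also Berger (1997).

**Approximate Best Responses.** Camara, Hartline, and Johnsen (2020, lemma 1) bound the sensitivity of the worst-case payoff to the regret bound. Camara (2021, lemma 5) deduces a bound on its sensitivity to a single observation. That is the closest antecedent of my lemma 1. More generally, mixing with a strictly feasible point is a standard device in convex optimization (e.g. Robinson 1975), and related perturbation bounds are used for sample average approximation (e.g. Oliveira and Thompson 2017).

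Gan et al. (2023) use continuity of the leader's robust value to learn robust Stackelberg equilibria. Their follower plays pure strategies, and their continuity result relies on an inducibility condition. Lin and Chen (2024) study principal-agent problems with randomized approximate best responses.

**Privacy and Generalization.** The Gumbel noise implements the exponential mechanism of McSherry and Talwar (2007). Sample privacy is close to perfect generalization (Cummings et al. 2016) and typical stability (Bassily and Freund 2016). The proof of part 1 of proposition 1 follows Camara's argument, with the constants adjusted.

## 7 Conclusion

The buffer in Camara's estimator was designed as a confidence radius for the agent's regret. It also makes the policymaker's objective insensitive to sampling error, and I showed that this property suffices to derive the rate of convergence. The argument does not address whether the exponent $\gamma/(1+2\gamma)$ is the best that a sample-private strategy can achieve.

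## A Omitted Proofs

Nothing in this appendix is needed for theorem 1.

Both parts of proposition 1 use McDiarmid's (1989) inequality. If changing one of $n$ independent observations changes a statistic $F$ by at most $a$, then for all $t>0$,

$$
\Pr\big[|F-\mathrm E[F]|\ge t\big]\le2\exp\Big(-\frac{2t^2}{na^2}\Big).
$$

Both parts also use the following criterion. Suppose there are nonrandom numbers $w(p)$ and a set $U$ of samples such that

$$
\max_p|\hat W_n(p)-w(p)|\le\frac{\epsilon}{8n^{\beta}}\ \text{ on }U,\qquad\Pr[U^c]<\min\{\delta_n,\ 1-e^{-\epsilon/2}\}.\tag{4}
$$

Then $\hat P_n$ is $(\epsilon,\delta_n)$-sample private. To see this, recall that Gumbel noise yields the logit formula

$$
\Pr[\hat P_n=p\mid S]=\frac{\exp(n^\beta\hat W_n(p))}{\sum_{p'}\exp(n^\beta\hat W_n(p'))}.
$$

Between any two samples $S,S'\in U$, the numerator and denominator each change by a factor of at most $e^{\epsilon/4}$. Hence $\Pr[\hat P_n=p\mid S]\le e^{\epsilon/2}\Pr[\hat P_n=p\mid S']$. Integrating over $S'\in U$ and dividing by $\Pr[U]\ge e^{-\epsilon/2}$ gives (1).

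Below, write $x=\epsilon^2n^{\alpha-2\beta}/(2K^2)$, so that $\delta_n=n_{\mathcal P}e^{-x}$.

### A.1 Proof of Proposition 1, Part 1

If $n_{\mathcal P}=1$, let $U$ contain every sample. If $\delta_n>1$, let $U$ be empty. In both cases, the definition holds directly. Otherwise, $\delta_n\le1$ and $e^{-x}\le1/2$.

Changing one observation moves $\hat\pi^s$ by at most $\Delta/n$ in the distance $d$. Since $B_n(p)\ge2h_n$ and $h_n\le1$, lemma 1 shows that $\hat W_n(p)$ moves by at most $L/(nh_n)$, where $L=\Delta(1+\Delta)$.

Let $w(p)=\mathrm E[\hat W_n(p)]$, and let $U$ be the set where the first condition in (4) holds. Put $k=K^2/(16L^2)$. Choose $K_0$ so that $K\ge K_0$ implies $2^{2-k}<1-e^{-\epsilon/2}$, and in particular $k>2$. By McDiarmid's inequality and the union bound,

$$
\Pr[U^c]\le2n_{\mathcal P}\,e^{-kx}=2\delta_n\,e^{-(k-1)x}\le2^{2-k}\delta_n<(1-e^{-\epsilon/2})\,\delta_n .
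$$

This gives the second condition in (4). □

### A.2 Proof of Proposition 1, Part 2

Let $\eta=(2\epsilon\Delta/K)\,h_nn^{-\beta}$ and $U=\{d(\hat\pi^s,\pi^s)\le\eta\}$. Since $\beta<\alpha/2$, lemma 2 gives $\mathrm E[d(\hat\pi^s,\pi^s)]\le\eta/2$ for large $n$. McDiarmid's inequality with $a=\Delta/n$ then gives

$$
\Pr[U^c]\le2\exp\Big(-\frac{n\eta^2}{2\Delta^2}\Big)=2e^{-4x}=o(\delta_n).
$$

So the second condition in (4) holds for large $n$.

For the first condition, fix $p$. Write $V(b)=\mathrm{WC}(p,b,\pi^s)$ and $B=B_n(p)=\Theta(h_n)$. Take $n$ large enough that $2\eta\le B/2$. On $U$, empirical and true regrets differ by at most $2\eta$, and the policymaker's payoffs differ by at most $\eta$. Therefore,

$$
V(B+2\eta)-\eta\ \le\ \hat W_n(p)\ \le\ V(B-2\eta)+\eta .
$$

The function $V$ is bounded and nonincreasing. It is also convex, because both regret and payoff are affine in the mixed response. It is therefore Lipschitz on $[B/2,\infty)$, with constant

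$$
\ell=\frac{V(B/4)-V(B/2)}{B/4}.
$$

The numerator vanishes as $n\to\infty$, because $V(b)$ has a finite limit as $b\downarrow0$. Hence $\ell=o(1/h_n)$, and on $U$,

$$
|\hat W_n(p)-V(B)|\le(1+2\ell)\,\eta=o(n^{-\beta}).
$$

There are finitely many policies, so (4) holds for large $n$ with $w(p)=\mathrm{WC}(p,B_n(p),\pi^s)$. □
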